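# Semiaccretive Variational-Like Inequalities and Semicontractive Systems: Which Reflexive Spaces Admit Solutions?

Claude

*Autonomous unpublished manuscript*

We study equations and inequalities that are nonexpansive or accretive in one variable and completely continuous in another. Let $X$ be a real reflexive Banach space. We prove that all systems of two semicontractive equations on bounded closed convex subsets of $X$ are solvable if and only if $X$ satisfies Opial's condition. For smooth $X$, the same condition characterizes the solvability of coercive systems of semiaccretive variational-like inequalities on sunny nonexpansive retracts. For systems of equations in which the complete continuity is uniform, the exact condition is the demiclosedness principle for nonexpansive self-mappings. A connectedness argument shows that neither condition is necessary for a single equation. Single equations are always solvable in James's space $X_\beta$ exactly when $\beta\le\sqrt2$, and in a reflexive rearrangement-invariant space on $[0,1]$ exactly when it is a Hilbert space.

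## 1. Introduction

Many existence theorems concern a mapping $u\mapsto A(u,u)$ that is completely continuous in the first variable and monotone in the second. Chen [1] studied variational inequalities for these semimonotone mappings. Fang and Huang [2], Zheng [3], and Khan [4] considered variational-like and vector versions. In [4] the difference $y-x$ is replaced by an affine skew kernel $\eta(y,x)$, and reflexivity is the only hypothesis on the space.

The method is traced in [4] to Browder's semiaccretive and semicontractive mappings. Accretivity is monotonicity for the kernel $\eta(y,x)=J(y-x)$, where $J$ is the duality mapping. This kernel is skew, but it is affine only in Hilbert spaces, and the known theorems for it need geometric hypotheses.

Browder [5] proved a fixed-point theorem for semicontractive mappings in reflexive spaces with a weakly continuous duality mapping, and the conclusion persists under Opial's condition [6]. In [7] he treated uniformly convex spaces by means of the demiclosedness principle. There he assumed that the complete continuity is uniform in the other variable, which [1, 4] do not require. Related classes were studied by Kirk [8] and Nussbaum [9]. Without the completely continuous variable, normal structure is enough by Kirk's theorem (see [10]), and a recent preprint [11], not used here, shows that reflexivity alone is enough.

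We ask in which reflexive spaces the two variables can be combined, and obtain the following answers.

1. For systems, Opial's condition is necessary and sufficient (Theorem 13). Under Browder's uniformity hypothesis, the demiclosedness principle is necessary and sufficient (Theorem 14).
2. For one equation, it suffices that every bounded curve contain one sequence satisfying Opial's inequality (Theorem 16). This gives the sharp threshold $\sqrt2$ in James's spaces (Theorem 19). The same method yields the conclusion of [7] in a space where demiclosedness fails (Theorem 20).
3. The uniformity in [7] cannot be dropped. One equation can be unsolvable in each reflexive rearrangement-invariant space on $[0,1]$ that is not a Hilbert space, including $L^p$ for $1<p<\infty$, $p\ne2$ (Theorem 17).
4. Uniform convexity in [7] cannot be replaced by uniform smoothness or normal structure, even for a rank-one perturbation of a nonexpansive mapping (Theorem 21).

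The sufficiency statements in item 1 follow the classical arguments of [5–7]. To our knowledge, the converses and items 2–4 are new. We do not characterize the solvability of one equation in all reflexive spaces.

## 2. Preliminaries

In what follows, $X$ is a real reflexive Banach space with closed unit ball $B$, and $\rightharpoonup$ denotes weak convergence. When $X$ is smooth, $J:X\to X^*$ is the normalized duality mapping. A *curve* is a norm-continuous mapping on $[1,\infty)$. A *continuum* is a nonempty compact connected metrizable space. The unit vectors of $\ell_2$ are $e_0,e_1,\dots$, and $B_2$ is its Euclidean unit ball.

**Definition 1.** A sequence $x_n\rightharpoonup x$ is an *Opial sequence* if
$$\liminf\|x_n-x\|<\liminf\|x_n-y\|,\qquad\forall y\ne x.\tag{1}$$
The space $X$ satisfies

- (i) *Opial's condition* if every weakly convergent sequence is an Opial sequence;
- (ii) the *arcwise Opial condition* if for every bounded curve $\gamma$ there are $t_n\to\infty$ such that $(\gamma(t_n))$ is an Opial sequence;
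- (iii) the *demiclosedness principle* if $Nx=x$ whenever $N$ is a nonexpansive self-mapping of a bounded closed convex set, $x_n\rightharpoonup x$, and $x_n-Nx_n\to0$.

**Remark 2.** Condition (i) implies (ii) and (iii). Hilbert spaces satisfy (i) [6], and uniformly convex spaces satisfy (iii) [7].

The next four results are quoted from the literature.

**Lemma 3** (see [12]). *Let $C$ be a nonempty compact convex subset of a Banach space, and let $S:[0,b]\times C\to C$ be continuous. Then $\{(\lambda,u):S(\lambda,u)=u\}$ contains a continuum meeting both $\{0\}\times C$ and $\{b\}\times C$.*

**Lemma 4** (see [13]). *(i) Each component of a proper closed subset of a continuum meets the boundary of that subset.*

*(ii) In a compact metric space, every neighborhood of a component contains an open and closed set containing that component.*

In a smooth space, a set-valued operator $M$ is *accretive* if $\langle w-w',J(x-x')\rangle\ge0$ for $w\in Mx$ and $w'\in Mx'$. It is *$m$-accretive* if, in addition, $I+M$ is onto. Then $(I+M)^{-1}$ is single-valued and nonexpansive on $X$.

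**Lemma 5** (see [14]). *If $M$ is $m$-accretive, $A:\overline{D(M)}\to X$ is continuous, and $M+A$ is accretive, then $M+A$ is $m$-accretive.*

**Lemma 6** (see [15]). *If a real separable rearrangement-invariant space $E$ on $[0,1]$ satisfies $\|f-\int_0^1f\|\le\|f\|$ for all $f\in E$, then $E$ is isometric to $L^2$.*

We need a dual form of the failure of Opial's condition. Related descriptions by support functionals are due to Gossez and Lami Dozo [16] and Sims [17].

**Lemma 7.** *If $X$ fails Opial's condition, there are $z_n\in B$ and $j_n\in X^*$ with $\|j_n\|\le1$ such that*
$$\langle z_n,j_n\rangle\to1,\qquad j_n\rightharpoonup0,\qquad z_n\rightharpoonup z\ne0.\tag{2}$$

*Proof.* Let $x_n\rightharpoonup x$ violate (1) at $y_0\ne x$. Pass to a subsequence along which $\|x_n-y_0\|$ tends to its lower limit. Fix a free ultrafilter $\mathcal U$ and put $\phi(v)=\lim_{\mathcal U}\|x_n-v\|$.

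The function $\phi$ is convex, continuous, and coercive, and $\phi(y_0)\le\phi(x)$. Hence it has a minimizer $y\ne x$, and $r=\phi(y)\ge\|x-y\|>0$. Along $\mathcal U$, the unit vectors $w_n=(x_n-y)/\|x_n-y\|$ converge weakly to $z=(x-y)/r$, and
$$\lim_{\mathcal U}\|w_n-v\|=\phi(y+rv)/r\ge1,\qquad\forall v\in X.$$

Let $F\subset X$ be a finite-dimensional subspace. Its balls are compact, so $\lim_{\mathcal U}\operatorname{dist}(w_n,F)=1$. By the Hahn–Banach theorem, some functional of norm at most one vanishes on $F$ and equals $\operatorname{dist}(w_n,F)$ at $w_n$. Thus $(z,0,1)$ lies in the weak closure of
$$\{(w,j,\langle w,j\rangle):\|w\|\le1,\ \|j\|\le1\}\subset X\times X^*\times\mathbb R.$$
In a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set. This gives (2). □

The next lemma is in the spirit of Sierpiński's theorem on countable closed partitions of a continuum.

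**Lemma 8.** *Let a continuum $\Omega$ be the union of closed sets $G_1\subset G_2\subset\cdots$. Suppose that there are open sets $W_m\supset G_m$ such that every continuum in $W_m$ that meets $G_m$ lies in $G_{m+1}$. Then $\Omega=G_m$ for some $m$.*

*Proof.* Call a subcontinuum *large* if it lies in no $G_m$, and suppose that $\Omega$ is large. The intersection of a chain of large continua is a continuum. If it lay in $G_m$, some member of the chain would lie in $W_m$ and meet $G_m$, and so would lie in $G_{m+1}$. The intersection is therefore large. By Zorn's lemma there is a minimal large continuum $C$.

By Baire's theorem, some $G_m$ contains a nonempty relatively open set $O\subset C$, and hence contains $\overline O$. Let $D$ be a component of $C\setminus O$. Minimality gives $D\subset G_k$ for some $k\ge m$. By Lemma 4(ii), there is an open and closed subset $E$ of $C\setminus O$ with $D\subset E\subset W_k$.

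Each component of $E$ is a component of $C\setminus O$. By Lemma 4(i), it meets $\overline O\subset G_k$. Hence $E\subset G_{k+1}$. Finitely many such sets $E$ cover $C\setminus O$, so $C$ is not large, a contradiction. □

Call a sequence $x_n\rightharpoonup x$ in $\ell_2$ *balanced, of radius $a\ge0$*, if
$$\|x_n-x\|_2\to a,\qquad\limsup\|x_n-x\|_\infty\le a/\sqrt2.\tag{3}$$
The sequence $(e_n)$ has no balanced subsequence. Curves behave differently.

**Theorem 9.** *For every bounded curve $\gamma$ in $\ell_2$, there are $t_n\to\infty$ such that $(\gamma(t_n))$ is balanced.*

*Proof.* We may assume that $\|\gamma(t)\|_2\le1$. Let $Q_m$ delete the coordinates $k\le m$, and put
$$\Phi(v)=\bigl(v,\ \|v\|_2^2,\ (\|Q_mv\|_\infty^2)_{m\ge1}\bigr)\in B_2\times[0,1]\times[0,1]^{\mathbb N}.$$
With the weak topology on $B_2$, this product is compact and metrizable. The cluster set $\Omega$ of $\Phi(\gamma(t))$ as $t\to\infty$ is therefore a continuum.

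At a point $(x,r,(h_m))\in\Omega$, write $x(k)$ for the coordinates of $x$, and set
$$r_m=r-\sum_{k\le m}x(k)^2,\qquad r_\infty=\inf_m r_m,\qquad h_\infty=\inf_m h_m.$$
The functions $r_m$ and $h_m$ are continuous on $\Omega$ and nonincreasing in $m$, and $h_\infty$ is upper semicontinuous. If $\Phi(v_n)$ converges to this point, then
$$\|v_n-x\|_2^2\to r_\infty,\qquad\|v_n-x\|_\infty^2\to h_\infty.$$
The second limit holds because $\|v_n-x\|_\infty$ and $\|Q_mv_n\|_\infty$ differ by at most $\|Q_mx\|_\infty+o(1)$. In particular $h_\infty\le r_\infty$. Since also $h_m=\max\{x(m+1)^2,h_{m+1}\}$, we have
$$h_m=\max\Bigl\{\sup_{k>m}x(k)^2,\ h_\infty\Bigr\},\qquad r_m\ge\sum_{k>m}x(k)^2+h_\infty.\tag{4}$$

Suppose that the theorem fails. Then $2h_\infty>r_\infty$ throughout $\Omega$. Define subsets of $\Omega$ by
$$G_m=\{2h_\infty-r_m\ge2^{-m}\},\qquad W_m=\{2h_m-r_m>2^{-m-1}\}.$$
The $G_m$ are closed, increase, and cover $\Omega$. Each $W_m$ is open and contains $G_m$.

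By (4), at a point of $W_m$ exactly one of the numbers $x(k)^2$, $k>m$, and $h_\infty$ exceeds $r_m/2$, and this number equals $h_m$. Call the corresponding $k$, or $\infty$, the *index* of the point. For finite $k$, the points of index $k$ form the set
$$W_m\cap\{2x(k)^2>r_m\}=W_m\cap\{x(k)^2=h_m\},$$
which is open and closed in $W_m$. Points of $G_m$ have index $\infty$. So a continuum in $W_m$ that meets $G_m$ has index $\infty$ throughout, and it lies in $G_{m+1}$. Lemma 8 gives $\Omega=G_m$ for some $m$.

It follows that $2\|Q_m\gamma(t)\|_\infty^2>\|Q_m\gamma(t)\|_2^2$ for all large $t$. For such $t$, exactly one $k>m$ satisfies $2\gamma(t)(k)^2>\|Q_m\gamma(t)\|_2^2$. This $k$ is locally constant in $t$, and hence constant. Passing to the limit gives $x(k)^2=h_m$ on $\Omega$. Thus the points of $\Omega=G_m$ have finite index, a contradiction. □

## 3. Main Results

In this section $K\subset X$ is nonempty, closed, and convex, and $m\ge1$. A mapping is *completely continuous* if $u_n\rightharpoonup u$ implies that its values at $u_n$ converge in norm to its value at $u$.

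**Definition 10.** (i) A mapping $V:K^m\times K\to K$ is *semicontractive* if each $V(u,\cdot)$ is nonexpansive and each $V(\cdot,v)$ is completely continuous. It is *uniformly semicontractive* if, in addition, $u_n\rightharpoonup u$ implies
$$\sup_{v\in K}\|V(u_n,v)-V(u,v)\|\to0.$$

(ii) Let $X$ be smooth. A mapping $A:K^m\times K\to X$ is *semiaccretive* if each $A(u,\cdot)$ is continuous and accretive and each $A(\cdot,v)$ is completely continuous. It is *coercive* if there is $R>0$ such that $\langle A(u,v),Jv\rangle\ge0$ for all $u\in K^m$ and $v\in K$ with $\|v\|>R$. Coercivity is automatic when $K$ is bounded.

We study two problems for $u=(u_1,\dots,u_m)\in K^m$. The first is the system of equations
$$u_i=V_i(u,u_i),\qquad i=1,\dots,m.\tag{5}$$
The second is the system of variational-like inequalities
$$\langle A_i(u,u_i),J(v-u_i)\rangle\ge0,\qquad\forall v\in K,\quad i=1,\dots,m.\tag{6}$$

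They contain the following known problems.

(I) For $m=1$, (5) is Browder's fixed-point problem [5, 7]. It includes $u=Nu+Cu$ with $N$ nonexpansive, $C$ completely continuous, and $N(K)+C(K)\subset K$.

(II) For $m=1$, (6) has the form of the scalar problem in [4] with $f=0$, $\alpha=0$, and the $X^*$-valued kernel $\eta(y,x)=J(y-x)$. In a Hilbert space it is Chen's problem [1].

For smooth $X$, call $K$ *admissible* if $0\in K$ and there is $Q:X\to K$ with
$$\langle y-Qy,J(v-Qy)\rangle\le0,\qquad\forall y\in X,\ v\in K.\tag{7}$$
Condition (7) describes the sunny nonexpansive retracts [18]. It cannot be avoided, since it says that (6) is solvable for all the mappings $A(u,v)=v-y$.

**Lemma 11.** *Let $K$ be bounded, let $V:K\times K\to K$ be semicontractive, and put $Tu=V(u,u)$. There is a curve $\gamma$ in $K$ with $\gamma(t)-T\gamma(t)\to0$ as $t\to\infty$.*

*Proof.* The mapping $T$ is norm continuous, because
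$$\|Tu'-Tu\|\le\|u'-u\|+\|V(u',u)-V(u,u)\|.$$
Fix $x_0\in K$ and $D>\operatorname{diam}K$. For $0\le\lambda<1$, let $v=S(\lambda,u)$ be the unique solution of $v=\lambda V(u,v)+(1-\lambda)x_0$. Then
$$(1-\lambda')\|S(\lambda',u')-v\|\le\|V(u',v)-V(u,v)\|+D|\lambda'-\lambda|.$$
So for $b<1$, the mapping $S$ is completely continuous on $[0,b]\times K$ and has compact range there. Lemma 3 applies on the closed convex hull of this range.

Let $\Sigma=\{(\lambda,u):S(\lambda,u)=u\}$. For $k\ge1$ put
$$b_k=1-2^{-k},\qquad O_k=\{u\in K:\|u-Tu\|<2^{-k}D\}.$$
If $(\lambda,u)\in\Sigma$ and $\lambda\ge b_k$, then $u\in O_k$. The components of $O_k$ are relatively open in $K$ and path connected. Only finitely many of them meet the compact set $\Sigma_k=\{u:(b_k,u)\in\Sigma\}$.

For each $n$, take a continuum $C_n\subset\Sigma$ joining the level $\lambda=0$ to a point $(b_n,w_n)$. Let $k\le n$. By Lemma 4(i), the component of this point in $C_n\cap\{\lambda\ge b_k\}$ reaches the level $b_k$. Hence $w_n$ lies in one of the finitely many components of $O_k$ that meet $\Sigma_k$.

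A diagonal argument gives a subsequence such that, for each $k$, all $w_{n_i}$ with $i\ge k$ lie in one component of $O_k$. On $[k,k+1]$, let $\gamma$ be a path in $O_k$ from $w_{n_k}$ to $w_{n_{k+1}}$. □

The next lemma produces the unsolvable problems. Here $[1,\infty]$ has its compact topology.

**Lemma 12.** *Let $N_t:K\to K$, $t\in[1,\infty]$, be nonexpansive mappings with values in a common bounded separable set, and let $t\mapsto N_tv$ be continuous for every $v$. Suppose that, for finite $t$, $N_t$ is a strict contraction with fixed point $p(t)$, and that*
$$p(n)\rightharpoonup x\quad(n\in\mathbb N),\qquad N_\infty x\ne x.\tag{8}$$
*Then the following statements hold.*

- *(i) Some semicontractive system (5) with $m=2$ has no solution.*
- *(ii) Some semicontractive equation (5) with $m=1$ has a solution set that is not weakly closed.*
- *(iii) If $p(t)\rightharpoonup x$ as $t\to\infty$ through all real values, some semicontractive equation with $m=1$ has no solution.*

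*In each case every $V_i(u,\cdot)$ is one of the $N_t$. If $t\mapsto N_t$ is continuous for uniform convergence on $K$, the $V_i$ are uniformly semicontractive.*

*Proof.* Let $E$ be a closed separable subspace containing all the ranges. Then $x\in E$. Choose functionals $f_k$ of norm at most one that separate the points of $E$, and put
$$\rho(v)=\sum_k2^{-k}|f_k(v-x)|.$$
This function is completely continuous, and $x$ is its only zero in $E$.

(i) Define continuous $\sigma_1,\sigma_2:[1,\infty]\to[1,\infty]$ as follows. Both start at $1$. On successive unit intervals they take turns increasing linearly by $1$, while the other stays constant. Put $\sigma_i(\infty)=\infty$. At each finite time at least one of them is an integer. Therefore, with
$$\varrho(u)=\min\{\rho(u_1),\rho(u_2)\},\qquad q(t)=\varrho\bigl(p(\sigma_1(t)),p(\sigma_2(t))\bigr),$$
the function $q$ is bounded and tends to $0$.

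Choose a continuous strictly decreasing $g:[1,\infty]\to[0,\infty)$ with $g(\infty)=0$ and $g(t)>q(t)$ for finite $t$. Set
$$\tau(u)=g^{-1}\bigl(\min\{\varrho(u),g(1)\}\bigr),\qquad V_i(u,v)=N_{\sigma_i(\tau(u))}v.\tag{9}$$
Since $\tau$ is weakly sequentially continuous, the $V_i$ have the asserted continuity properties.

Suppose that $u$ solves (5), and let $t=\tau(u)$. If $t$ is finite, then $u_i=p(\sigma_i(t))$, and
$$\varrho(u)=q(t)<g(t)\le\varrho(u),$$
which is impossible. If $t=\infty$, then $\varrho(u)=0$. Both $u_i$ lie in $E$, so one of them equals $x$. Its equation reads $x=N_\infty x$, contrary to (8).

(ii) We have $p(n)\ne x$ for large $n$, since otherwise $N_\infty x=x$. Choose $n_k$ such that $\rho(p(n_k))$ decreases strictly to $0$. Use (9) with $m=1$, $\varrho=\rho$, $\sigma_1(t)=t$, and a continuous strictly decreasing $g$ with $g(n_k)=\rho(p(n_k))$. Every $p(n_k)$ is a solution, but their weak limit $x$ is not.

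(iii) Repeat the proof of (i) with $m=1$, $\varrho=\rho$, and $\sigma_1(t)=t$. □

**Theorem 13.** *For a real reflexive Banach space $X$, the following statements are equivalent.*

- *(a) $X$ satisfies Opial's condition.*
- *(b) For every $m$ and every bounded $K$, every semicontractive system (5) has a nonempty weakly compact solution set.*
- *(c) Every semicontractive system (5) with $m=2$, $K=B$, and $V_1,V_2$ affine in the last variable has a solution.*
- *(d) Every semicontractive equation with $m=1$ and $K=B$ has a weakly closed solution set.*

*If $X$ is smooth, they are also equivalent to the following statement.*

- *(e) Problem (6) is solvable for every $m$, every admissible $K$, and all coercive semiaccretive $A_1,\dots,A_m$.*

*When (e) fails, it fails for $m=2$ and $K=X$.*

*Proof.* Assume (a). Apply Lemma 11 to $(u,v)\mapsto(V_i(u,v_i))_i$ in $X^m$ with the maximum norm. We obtain $u^n\rightharpoonup u$ with $u_i^n-V_i(u^n,u_i^n)\to0$ for all $i$. For any such sequence,
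$$\begin{aligned}\|u_i^n-V_i(u,u_i)\|&\le\|u_i^n-V_i(u^n,u_i^n)\|+\|u_i^n-u_i\|+\|V_i(u^n,u_i)-V_i(u,u_i)\|\\&=\|u_i^n-u_i\|+o(1).\end{aligned}\tag{10}$$
By (1), $u$ solves (5). The same argument applies to sequences of solutions, so the solution set is weakly compact by the Eberlein–Šmulian theorem. This proves (b), which implies (c) and (d).

Suppose that (a) fails, and take $z_n,j_n,z$ from Lemma 7. Choose $\varepsilon_n\in(0,1)$ with $\varepsilon_n\to0$ and $1-\langle z_n,j_n\rangle=o(\varepsilon_n)$. Let $\kappa$ be the truncation of $\mathbb R$ to $[-1,1]$. Define $N_n:X\to B$ by
$$N_nv=\kappa\bigl((1-\varepsilon_n)\langle v,j_n\rangle+\varepsilon_n\bigr)z_n.\tag{11}$$
These are strict contractions, they are affine on $B$, and they tend pointwise to $0$. Their fixed points are
$$p(n)=\frac{\varepsilon_n}{\varepsilon_n+(1-\varepsilon_n)(1-\langle z_n,j_n\rangle)}\,z_n\rightharpoonup z\ne0.$$
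Interpolate linearly between consecutive $N_n$, and put $N_\infty=0$. Apply Lemma 12 with $K=X$. The resulting mappings take values in $B$, and their restrictions to $B$ show that (c) and (d) fail.

Now let $X$ be smooth. For the unsolvable pair just constructed, put $A_i(u,v)=v-V_i(u,v)$ on $X^2\times X$. These mappings are semiaccretive, and they are coercive with $R=1$. Taking $v=V_i(u,u_i)$ in (6) gives $-\|u_i-V_i(u,u_i)\|^2\ge0$. So (6) has no solution, and (e) fails.

It remains to show that (b) implies (e). For $x\in K$, put
$$Mx=\{w\in X:\langle w,J(v-x)\rangle\le0\ \text{for all }v\in K\}.$$
This operator is accretive with domain $K$, and it is $m$-accretive by (7). By Lemma 5,
$$V_i(u,y)=(I+M+A_i(u,\cdot))^{-1}y$$
is defined and nonexpansive for $y\in X$.

Let $x=V_i(u,y)$. Then $x=V_i(u',y+A_i(u',x)-A_i(u,x))$, so
$$\|V_i(u',y)-V_i(u,y)\|\le\|A_i(u',x)-A_i(u,x)\|.$$
Hence $V_i(\cdot,y)$ is completely continuous. Taking $v=0$ in the definition of $M$ gives
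$$\|x\|^2+\langle A_i(u,x),Jx\rangle\le\langle y,Jx\rangle.$$
Thus $\|x\|\le\max\{R,\|y\|\}$, where $R$ is a common coercivity radius. The $V_i$ therefore define a semicontractive system on $K\cap RB$. A solution satisfies $-A_i(u,u_i)\in Mu_i$, which is (6). □

**Theorem 14.** *For a real reflexive Banach space $X$, the following statements are equivalent, with $K$ ranging over its nonempty bounded closed convex subsets.*

- *(a) $X$ satisfies the demiclosedness principle.*
- *(b) Every uniformly semicontractive system (5) has a nonempty weakly compact solution set.*
- *(c) Every uniformly semicontractive system with $m=2$ has a solution.*
- *(d) Every uniformly semicontractive equation with $m=1$ has a weakly closed solution set.*

*Proof.* Assume (a), and take $u^n\rightharpoonup u$ as in (10). Uniformity gives $u_i^n-V_i(u,u_i^n)\to0$. Applying (a) to $V_i(u,\cdot)$ shows that $u$ is a solution. Weak compactness follows as before. This proves (b), and hence (c) and (d).

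Suppose that (a) fails for $N:K\to K$ and $x_n\rightharpoonup x$. Replace $K$ by the smallest closed convex $N$-invariant set containing all $x_n$, which is separable. Choose $\varepsilon_n\in(0,1)$ with $\varepsilon_n\to0$ and $\|x_n-Nx_n\|=o(\varepsilon_n)$, and put
$$N_nv=(1-\varepsilon_n)Nv+\varepsilon_nx_n,\qquad N_\infty=N.$$
Then $N_n\to N$ uniformly, and
$$\|p(n)-x_n\|\le\varepsilon_n^{-1}\|Nx_n-x_n\|\to0.$$
After linear interpolation, Lemma 12 shows that (c) and (d) fail. □

We turn to one equation. Say that $X$ has *property* (S) if (5) with $m=1$ is solvable for every bounded $K$ and every semicontractive $V$. Define *property* (US) in the same way with uniformly semicontractive $V$.

**Corollary 15.** *Suppose that the reflexive space $X$ contains an isometric copy of $X\oplus_pX$ for some $1\le p\le\infty$. Then (S) is equivalent to Opial's condition, and (US) is equivalent to the demiclosedness principle.*

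*Proof.* A system of two equations on $K$ is one equation of the same class on $K^2\subset X\oplus_pX$. Apply Theorems 13 and 14. □

This covers $\ell_p(E)$ and $L^p([0,1];E)$ for every reflexive $E$ and $1<p<\infty$.

**Theorem 16.** *Let $X$ be a real reflexive Banach space.*

*(i) If $X$ satisfies the arcwise Opial condition, then it has property (S).*

*(ii) Suppose that there are curves $z$ and $j$ in the unit balls of $X$ and $X^*$ with*
$$\langle z(t),j(t)\rangle=1,\qquad j(t)\rightharpoonup0,\qquad z(t)\rightharpoonup x\ne0\quad(t\to\infty).\tag{12}$$
*Then (S) fails on $B$ for a mapping that is affine in its last variable.*

*Proof.* (i) The curve in Lemma 11 contains an Opial sequence with $t_n\to\infty$. By (10), its weak limit is a solution.

(ii) Put $N_\infty=0$ and
$$N_tv=\kappa\bigl((1-t^{-1})\langle v,j(t)\rangle+t^{-1}\bigr)z(t).\tag{13}$$
The fixed point of $N_t$ is $z(t)$, so Lemma 12(iii) applies. □

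**Theorem 17.** *A real reflexive rearrangement-invariant space $X$ on $[0,1]$ has property (S) if and only if it is a Hilbert space.*

*Proof.* Hilbert spaces have (S) by Theorem 13. If $X$ is not a Hilbert space, Lemma 6 gives $f$ with $\|f-\int f\|>\|f\|$. Let $c$ be a best constant approximation to $f$. Then $c\ne\int f$, so $h=(f-c)/\|f-c\|$ has nonzero integral. Its distance from the constants is $1$. The Hahn–Banach theorem gives $g\in X^*$ with
$$\|g\|=1,\qquad\int g=0,\qquad\int gh=1.$$
By reflexivity, $X$ and $X^*$ are rearrangement-invariant spaces with order continuous norms. In particular, continuous functions are dense in both.

For $t\ge1$, cut $[0,1]$ at the multiples of $1/t$. Let $\psi_t$ map each resulting interval increasingly and affinely onto $[0,1]$. This mapping preserves measure. So $z(t)=h\circ\psi_t$ and $j(t)=g\circ\psi_t$ are unit vectors with $\langle z(t),j(t)\rangle=1$.

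As $t\to t_0<\infty$, we have $\psi_t\to\psi_{t_0}$ almost everywhere. Hence $t\mapsto w\circ\psi_t$ is norm continuous for continuous $w$, and by density for every $w$ in $X$ or $X^*$. Thus $z$ and $j$ are curves. Testing against continuous functions shows that $z(t)$ and $j(t)$ converge weakly to the constants $\int h$ and $0$. So (12) holds. □

**Example 18.** In $L^p[0,1]$ with $1<p<\infty$ and $p\ne2$, take a two-valued function of the kind used by Opial [6]. Let $h$ be the normalization of
$$2^{1/(p-1)}\chi_{[0,1/3)}-\chi_{[1/3,1]},$$
and let $g=|h|^{p-2}h$. Then $\int g=0$ and $\int h\ne0$.

The mappings (13) take their values in $K=\{v:|v|\le\|h\|_\infty\text{ a.e.}\}$. This bounded set is admissible, with $Q$ given by truncation. Let $V$ be the mapping from Lemma 12(iii), and put $A(u,v)=v-V(u,v)$. Testing with $v=V(u,u)$ shows that (6) has no solution on $K$, although $m=1$ and the space is uniformly convex and uniformly smooth.

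For $\beta\ge1$, James's space $X_\beta$ is $\ell_2$ with the norm $\max\{\|x\|_2,\beta\|x\|_\infty\}$. It has normal structure exactly when $\beta<\sqrt2$ (see [10]). The fixed-point property for nonexpansive mappings was proved by Karlovitz [19] for $\beta=\sqrt2$ and by Lin [20] for every $\beta$.

**Theorem 19.** *The space $X_\beta$ has property (S) if and only if $\beta\le\sqrt2$. All semicontractive systems with $m=2$ on its bounded closed convex sets are solvable if and only if $\beta=1$.*

*Proof.* Let $\beta\le\sqrt2$. A balanced sequence $x_n\rightharpoonup x$ of radius $a$ satisfies $\|x_n-x\|\to a$, whereas
$$\liminf\|x_n-y\|\ge\bigl(a^2+\|x-y\|_2^2\bigr)^{1/2}.$$
It is therefore an Opial sequence. Theorems 9 and 16(i) give (S).

Let $\beta>\sqrt2$, and choose $0<\delta\le1$ with $2+\delta^2\le\beta^2$. For $t\in[n,n+1]$, let $(w(t),f(t))$ follow the polygonal path
$$(e_n,e_n)\to(e_n+e_{n+1},e_n)\to(e_n+e_{n+1},e_{n+1})\to(e_{n+1},e_{n+1}).$$
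Then $z(t)=(\delta e_0+w(t))/\beta$ and $j(t)=\beta f(t)$ lie in the unit balls and satisfy (12). So (S) fails.

Finally, $X_1$ is a Hilbert space. If $\beta>1$, then $\|e_n-\delta e_0\|=\|e_n\|$ for $n\ge1$ and small $\delta>0$, so Opial's condition fails. Theorem 13 gives the last assertion. □

**Theorem 20.** *There is an equivalent norm on $\ell_2$ that has property (US) but fails the demiclosedness principle.*

*Proof.* Let $L=\overline{\operatorname{conv}}\{\pm e_0\pm e_k:k\ge1\}$, and take as unit ball
$$B=\operatorname{conv}\bigl(\tfrac23B_2\cup L\bigr).$$
This set is closed because both sets in the union are weakly compact and convex. For distinct $k,l\ge1$,
$$\|x\|\le\tfrac32\|x\|_2,\qquad\|e_0+e_k\|\le1,\qquad|x(k)-x(l)|\le\|x\|.\tag{14}$$

We first show that demiclosedness fails. Put
$$s_k(x)=\inf_{l\ge1,\ l\ne k}(x(k)-x(l))^+,\qquad N_0x=\sum_{k\ge1}s_k(x)(e_0+e_k).$$
Each $s_k$ is nonexpansive, and at most one of them is positive at any point. If $s_k(x)>0$ and $s_l(y)>0$ with $k\ne l$, then
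$$s_k(x)+s_l(y)\le(x-y)(k)-(x-y)(l)\le\|x-y\|.$$
So $N_0$ is nonexpansive, and it maps $B$ into $B$ because $N_00=0$. It fixes the points $e_0+e_k\rightharpoonup e_0$, but $N_0e_0=0$.

Now let $V$ be uniformly semicontractive on a bounded $K$, with $m=1$. Lemma 11 and Theorem 9 give a balanced sequence $x_n\rightharpoonup x$, of some radius $a$, with $x_n-V(x_n,x_n)\to0$. Put $N=V(x,\cdot)$. By uniformity, $x_n-Nx_n\to0$, and so
$$\|Nx-x\|\le2\limsup\|x_n-x\|\le3a.\tag{15}$$
We claim that, if $a>0$, there is a balanced sequence $y_n\rightharpoonup x$ in $K$, of radius $a/\sqrt2$, with $y_n-Ny_n\to0$. Iterating the claim in (15) then gives $V(x,x)=x$.

Pass to a subsequence for which $(x_n-x)$ differs from a disjointly supported sequence by a norm-null sequence. Put
$$y_n=\tfrac12(x_{2n}+x_{2n+1}),\qquad d_n=\tfrac12(x_{2n}-x_{2n+1}),\qquad w_n=Ny_n-y_n.$$
For both $y_n-x$ and $d_n$, the Euclidean norms tend to $a/\sqrt2$, and the supremum norms have upper limit at most $a/(2\sqrt2)$. So $(y_n)$ is balanced, and we only have to show that $w_n\to0$.

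Let $f_n=d_n/\|d_n\|_2$. Then $f_n(0)\to0$ and $\limsup\|f_n\|_\infty\le1/2$, so
$$\limsup_n\ \sup_{c\in L}\langle c,f_n\rangle\le\tfrac12<\tfrac23.$$
Consequently $\langle\cdot,f_n\rangle\le2/3$ on $B$ for large $n$, and
$$p_n\in B,\quad\langle p_n,f_n\rangle\to\tfrac23\quad\Longrightarrow\quad p_n-\tfrac23f_n\to0.\tag{16}$$
Indeed, write $p_n=\tfrac23\lambda_nb_n+(1-\lambda_n)c_n$ with $\lambda_n\in[0,1]$, $b_n\in B_2$, and $c_n\in L$. The hypothesis forces $\lambda_n\to1$ and $\langle b_n,f_n\rangle\to1$.

Since $N$ is nonexpansive and $x_n-Nx_n\to0$, we have $\|d_n\pm w_n\|\le\|d_n\|+o(1)$. By (14), there are numbers $\mu_n=\tfrac32\|d_n\|_2+o(1)$ such that $p_n^\pm=(d_n\pm w_n)/\mu_n\in B$. The mean of the two numbers $\langle p_n^\pm,f_n\rangle$ tends to $2/3$, so each of them does. By (16), $p_n^+-p_n^-\to0$, which means that $w_n\to0$. □

The last theorem shows that (US) can fail as well. Part (i) adapts Kakutani's shift mapping [21] by storing the norm in an additional coordinate.

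**Theorem 21.** *(i) For every $\delta>0$, there is a uniformly smooth norm on $\ell_2$ with $\|x\|\le\|x\|_2\le(1+\delta)\|x\|$ that has the following property. There are a nonexpansive $N:\ell_2\to\frac12B$ and a completely continuous $C:\ell_2\to\frac12B$, with range in a line, such that $N+C$ has no fixed point.*

*(ii) Every infinite-dimensional reflexive space has an equivalent norm that fails (US).*

*Proof.* (i) Take $B=B_2+[-\delta e_0,\delta e_0]$. The dual norm $\|f\|_2+\delta|f(0)|$ is uniformly convex, so the norm is uniformly smooth. Write points as $(s,y)\in\mathbb Re_0\oplus H$, where $H=e_0^\perp$. Then $\|(s,y)\|\ge\|y\|_2$. Also $\|(s,y)\|\le d$ whenever $|s|\le\delta d$ and $\|y\|_2\le d$.

Let $P$ be the Euclidean projection of $H$ onto its ball of radius $1/2$, and let $U$ be the right shift on $H$. Put
$$N(s,y)=(\delta\|Py\|_2,\ UPy),\qquad C(s,y)=\bigl(0,\ \min\{\tfrac12,(\tfrac12-s/\delta)^+\}\,e_1\bigr).$$
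The two norm estimates give the asserted properties of $N$ and $C$. A fixed point of $N+C$ would satisfy
$$y=UPy+(\tfrac12-\|Py\|_2)e_1.$$
If $\|y\|_2\ge1/2$, then $y$ is a multiple of $Uy$, which forces $y=0$. If $\|y\|_2<1/2$, then all coordinates of $y$ equal the same positive number. Both cases are impossible.

(ii) Renorm the space as $\mathbb R\oplus_\infty E$, where $E$ is a closed hyperplane. Take a normalized basic sequence in $E$, with closed span $E_0$. It is weakly null, and the polygonal path through it stays at a positive distance from $0$. Normalizing this path gives a curve $w(t)\rightharpoonup0$ on the unit sphere of $E_0$.

On the unit ball of $\mathbb R\oplus_\infty E_0$, put
$$N_\infty(s,y)=(\|y\|,y),\qquad N_t=(1-t^{-1})N_\infty+(0,t^{-1}w(t)).$$
This family is continuous for uniform convergence. Its fixed points satisfy $p(t)=(1-t^{-1},w(t))\rightharpoonup(1,0)$, while $N_\infty(1,0)=(0,0)$. Lemma 12(iii) applies. □

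**Remark 22.** Theorems 13 and 14 give the exact range of validity, for systems in reflexive spaces, of Browder's theorems in [5] and [7]. Every separable Banach space has an equivalent Opial norm [22]. By Theorem 21(ii), each separable infinite-dimensional reflexive space therefore has one norm for which all semicontractive systems on bounded closed convex sets are solvable, and another for which even (US) fails.

Theorem 19 contains Karlovitz's theorem [19]. Since uniformly smooth spaces have normal structure [10], Theorems 19 and 21 show that normal structure is neither necessary nor sufficient for (S) or for (US). We leave open whether the arcwise Opial condition is necessary for (S) in every reflexive space.
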